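# Certifying Interventions on Fully Confounded Treatments with Few Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-dimensional instrument can move only a few aspects of a high-dimensional treatment. Instrument-guided representation learning finds these aspects, shifts them, and decodes the result into a new treatment. For non-linear decoders, its improvement guarantee requires all other aspects of the treatment to be unconfounded. We determine what can be guaranteed when the whole treatment is confounded. The answer is topological. Group treatments by the conditional law that they induce on the instrument, the covariates and, in additive models, the outcome. For smooth models, we show that the encode–shift–decode intervention is identified if and only if the regular level sets of this grouping contain no closed loop. We also compute the sharp worst-case value of every intervention, for additive and for unrestricted outcome equations. Away from loops, latent shifts are the only interventions that can be certified. On loops nothing can be certified, even when the instrument-driven representation is recovered exactly. Finally, the absence of loops is generic, even with one scalar instrument and any number of confounded coordinates.

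## 1 Introduction

Instrumental-variable (IV) analysis of a rich treatment, such as a course of hospital care, must work with far fewer instruments than endogenous coordinates. Lin, Lan and Syrgkanis [1] proposed to encode the treatment $X$ as an instrument-driven part $D$ and a remainder $V$. One estimates the effect of $D$, shifts $D$, holds $V$ fixed, and decodes. Their guarantee for non-linear decoders assumes that $V$ is independent of the confounder and of the outcome noise. It therefore still allows no more endogenous latent coordinates than instruments.

In the hospital, however, $V$ contains the ways in which care was tailored to the patient. The reason to edit a treatment, rather than replace it, is to keep that tailoring. A learned decoder can preserve the distribution of $V$ while giving each patient someone else's value.

We characterize when the data rule this out. We attach to each treatment $x$ a *signature*, which records what $X=x$ reveals about the other observed variables. The connected regular level sets of the signature are its *leaves*. We prove three main results.

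- The intervention is identified if and only if no leaf contains a loop. On a leaf with a loop, its identified set is the entire leaf (Theorem 4.1).
- Every rule for editing treatments has an explicit sharp worst-case value (Theorem 4.2).
- Generic latent laws have no loops, in every dimension. The direction of intervention then solves a pointwise linear regression (Theorem 4.4).

These results cover the non-linear model of [1] with confounded outcome noise, and two models with no independence among the latent factors. They use no completeness assumption.

The closest work on policy improvement is by Lin and Syrgkanis [2], who find safe local interventions with under-identifying instruments. Their outcome is a common response function plus an additive error, so treatments cannot be selected on individual gains. Such selection is the central difficulty here. Saengkyongam et al. [3] identify the representation when the instrument drives every latent coordinate, so that $V$ is absent.

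Our analysis is also related to the recovery of maps from the distributions they transport. Shrestha and Fu [4] and Botvinick-Greenhouse and Yang [5] give sufficient conditions based on several distributions. The latter use density ratios and prove genericity. Nguyen and Malysheva [6] show that the ambiguity in an autonomous drift consists of weighted divergence-free fields orthogonal to all score differences. They determine when it vanishes for polynomial fields and generic Gaussian marginals. We use both the ratio argument and this description. Our contributions are the necessary and sufficient condition for general smooth laws, which is not a rank condition, and the sharp causal bounds. Appendix A gives further credits.

## 2 Problem Statement: Certifying Interventions via Representations

We observe instruments $Z\in\mathbb R^k$, a treatment $X$, an outcome $Y$, and a possibly empty vector $C$ of pre-treatment covariates. The covariates need not remove any confounding.

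**Structural Equation Model.** Treatments are generated as in [1]:
$$D=AZ+U,\qquad X=f(D,V),\qquad W:=(U,V,C)\perp\!\!\!\perp Z. \tag{1}$$
Here $D\in\mathbb R^r$, $V\in\mathbb R^n$, $r,n\ge1$ and $m=r+n$. The encoder is $e=(e_D,e_V)=f^{-1}$. Let $Y^{(x)}$ be the outcome under treatment $x$, so that $Y=Y^{(X)}$, and let $\epsilon\perp\!\!\!\perp(Z,W)$. We consider three classes of models:

- **M1.** $Y^{(x)}=H(x)+\eta(e_V(x),W,\epsilon)$, with $H=h\circ e_D$ and $U\perp\!\!\!\perp V$.
- **M2.** $Y^{(x)}=H(x)+\eta(e_V(x),W,\epsilon)$, with neither of these restrictions.
- **M3.** $Y^{(x)}=g(x,W,\epsilon)\in[0,1]$.

Any outcome noise that is correlated with $(U,V)$ can be represented as a function of $(W,\epsilon)$. Thus M1 is the non-linear model of [1] with correlated noise, which their problem statement allows and their improvement theorem excludes. We write $\eta_0=\eta(V,W,\epsilon)$.

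**Assumption 2.1 (Smooth Invertible Encoding).** The map $f$ is a $C^\infty$ diffeomorphism onto the treatment space, which we identify with $\mathbb R^m$ through a fixed chart. The vector $(U,V,C,\eta_0)$ in M1 and M2, or $(U,V,C)$ in M3, has a smooth positive density $q$. For each fixed $v$, $q$ is integrable in its other arguments. In M1 and M2, $H$ is smooth. In M2, $\eta_0$ is integrable and $\mathbb E[\eta_0\mid U,V]$ is smooth. In M3, $\bar g(x,w)=\mathbb E[g(x,w,\epsilon)]$ is continuous.

**Assumption 2.2 (Instrument Range).** The matrix $A$ has full row rank. The instrument takes values in an open set $\mathcal Z$ and has a positive density there. Either $\mathcal Z=\mathbb R^k$, or $q$ is real-analytic in $u$.

The laws of $X$ at $z$ and $z'$ agree exactly when $Az=Az'$. Hence the data determine $A$ up to an invertible left factor, which can be absorbed into $f$. We replace $Z$ by $AZ$ and from now on take $D=Z+U$, with $\mathcal Z\subseteq\mathbb R^r$.

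The law $Q_z$ of $(X,C,Y)$ at instrument value $z$ has density
$$p_z(x,c,y)=q\big(e_D(x)-z,\ e_V(x),\ c,\ y-H(x)\big)\,|\det\nabla e(x)|. \tag{2}$$
In M3, $Q_z$ denotes the law of $(X,C)$, and the outcome coordinate is deleted from (2) and from all formulas derived from it. By Assumption 2.2, the data determine $p_z$ for every $z\in\mathbb R^r$.

**Learned Representations.** A model is *compatible* if it belongs to the class under consideration, satisfies both assumptions, and generates the observed law. A *fit* is a diffeomorphism $\tilde e$ and a smooth function $\tilde H$ such that
$$\big(\tilde e_D(X)-Z,\ \tilde e_V(X),\ C,\ Y-\tilde H(X)\big)\perp\!\!\!\perp Z. \tag{3}$$
In M1 we also require $\tilde H=\tilde h\circ\tilde e_D$ and independence of the first two entries. In M3 we drop the last entry. Every compatible model supplies a fit. The true *shift* is
$$\Phi_s(x)=f(e_D(x)+s,\ e_V(x)),\qquad s\in\mathbb R^r.$$
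A fit defines $\tilde\Phi_s$ in the same way, and this is the intervention used in [1]. The shifts are *identified* if they are the same in all compatible models.

**Certifying Good Interventions.** An *edit* is a measurable rule $X'=t(X,Z,C,\xi)$, where $\xi$ is independent randomization. Its *effect* is $\mathbb E[Y^{(X')}-Y]$. In M1 and M2 we consider edits for which $H(X')-H(X)$ is integrable. We seek an edit whose effect is positive in every compatible model. Shifts use only $X$. Allowing other inputs strengthens our impossibility results.

## 3 Certified Interventions: The Gaussian Setting

We begin with an example in which $D$ and its effect are both recovered exactly, yet the intervention is harmful.

Let $Z,U,V_1,V_2,\epsilon$ be independent standard normals, with no covariates. Let $R_\vartheta$ be the planar rotation by $\vartheta$, and let $\chi\ge0$ be a nonzero smooth function with compact support in $(0,\infty)$. Set
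$$f(d,v)=\big(d,\ R_{\chi(|v|^2)\tanh d}\,v\big),\qquad Y^{(x)}=e_D(x)+U+\epsilon+\Lambda\det\big(V,e_V(x)\big).$$
The determinant vanishes at the natural treatment, so $Y=D+U+\epsilon$. The last two coordinates of $X$ are standard normal and independent of $(Z,U,\epsilon)$. Hence the identity encoder meets every independence constraint in [1] and returns $D$ itself. Two-stage least squares returns the correct slope $1$.

Adding $\alpha$ to the first coordinate of $X$ nevertheless rotates the true $V$. The effect of this edit is
$$\alpha-\Lambda\,\mathbb E\Big[|V|^2\sin\Big(\chi(|V|^2)\big(\tanh(D+\alpha)-\tanh D\big)\Big)\Big]=\alpha(1-c_0\Lambda)+O(\alpha^2),$$
where $c_0=\mathbb E[|V|^2\chi(|V|^2)]\,\mathbb E[\operatorname{sech}^2D]>0$. For $\Lambda>1/c_0$, every small step in the recommended direction is harmful. The decoder has bounded derivatives, and the data contain no information about $\Lambda$.

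The next theorem shows that no other method can guarantee an improvement from these data. It also says how much covariate information would be enough.

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold and $q$ is Gaussian. Let $\Gamma=\operatorname{Cov}((C,\eta_0),V)$ in M1, and let $\Gamma=\operatorname{Cov}(C,V)$ in M2 and M3. If $\operatorname{rank}\Gamma\ge n-1$, then every fit satisfies $\tilde\Phi_s=\Phi_s$ for all $s$. If $\operatorname{rank}\Gamma\le n-2$, then no edit has a positive worst-case effect over compatible models.*

## 4 Certified Interventions: The General Setting

We now allow arbitrary latent laws. In M2, let $\beta(x)$ be the mean of $Y$ given $X=x$ under $Q_0$. In M1, let $\beta=0$. For $\omega=(z,c,y)$ with $z\in\mathbb R^r$, define
$$\pi_\omega(x)=p_z(x,c,y+\beta(x)),\qquad \ell_\omega=\log(\pi_\omega/\pi_0),\qquad \sigma(x)=(\ell_\omega(x))_\omega. \tag{4}$$
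We call $\sigma$ the *signature*. It encodes the conditional law, given $X=x$, of

- $(Z,C,Y)$ in M1,
- $(Z,C,Y-\beta(X))$ in M2,
- $(Z,C)$ in M3.

The directions that the signature does not see form the space
$$K(x)=\{\zeta\in\mathbb R^m:\ \zeta\cdot\nabla\ell_\omega(x)=0\text{ for all }\omega\}.$$
Let $\Omega$ be the set of points near which $\dim K$ is constant. It is open and dense, because $\dim K$ is upper semicontinuous and takes finitely many values. A *leaf* is a connected component of a level set of $\sigma|_\Omega$.

Leaves are embedded manifolds with tangent space $K$ (Appendix C). A leaf contains a loop, meaning a simple closed curve, exactly when it is a circle or has dimension at least two. All other leaves are points or open arcs. Define
$$\mathcal L=\text{the union of the leaves that contain a loop},\qquad \mathcal R=\mathbb R^m\setminus\overline{\mathcal L}.$$
Both sets are determined by the observed law.

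**Theorem 4.1 (Identification).** *Under Assumptions 2.1 and 2.2, the following hold in each of M1, M2 and M3.*

1. *For every fit, every $x\in\mathcal R$ and every $s$, we have $\tilde\Phi_s(x)=\Phi_s(x)$. In M1 and M2, also $\tilde H(\Phi_s(x))-\tilde H(x)=H(\Phi_s(x))-H(x)$.*
2. *If $s\ne0$ and $\Phi_s(x)\in\mathcal L$, then the set of values of $\tilde\Phi_s(x)$ over compatible models is exactly the leaf through $\Phi_s(x)$.*

*Consequently, the shifts are identified if and only if no leaf contains a loop. In that case every fit has the form $\tilde e(X)=(D+\gamma(V),\varphi(V))$, with $\varphi$ a diffeomorphism.*

The rank of the signature does not decide identification. In M3, take $r=1$, no covariates, and $V\sim N(0,I_2)$. If $U\mid V\sim N(0,\varsigma(V))$, then $\ell_z=(zd-z^2/2)/\varsigma(v)$ in latent coordinates. For $\varsigma(v)=\exp(v_1)$ the leaves are lines, and the shifts are identified. For $\varsigma(v)=1+|v|^2$ the leaves are circles, and identification fails almost everywhere. In both cases $\dim K=1$ almost everywhere.

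We next evaluate arbitrary edits. Define the *certified event*
$$G=\{X'=X\}\ \cup\ \{X\in\mathcal R\text{ and }X'=\Phi_s(X)\text{ for some }s\}.$$
On $G$, let $s=s(X,X')$ be the unique such shift, with $s=0$ if $X'=X$. By Theorem 4.1, $G$ and $s$ are the same in all compatible models. In M3, let $\mu(x,z,c)$ be the continuous version of $\mathbb E[Y\mid X=x,Z=z,C=c]$, defined for $z\in\overline{\mathcal Z}$.

**Theorem 4.2 (Sharp Value of Every Edit).** *Suppose Assumptions 2.1 and 2.2 hold and $\mathbb P(X\in\mathcal R\cup\mathcal L)=1$. Fix any edit.*

1. *In M1 and M2, if $\mathbb P(G)=1$, then the effect equals $\mathbb E[H(X')-H(X)]$ in every compatible model. If $\mathbb P(G)<1$, then every real number is the effect in some compatible model.*
2. *In M3,*
$$\inf_{\text{compatible models}}\mathbb E\big[Y^{(X')}\big]=\mathbb E\Big[\mu(X',Z+s,C)\,\mathbb 1\{G,\ Z+s\in\overline{\mathcal Z}\}\Big].$$

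**Remark 4.3.** The extra hypothesis says that the open set $\mathcal L$ has a null boundary. It is automatic if $\mathcal L$ is empty or has full measure. The theorem reduces the search for the best guarantee to choosing $s\in\mathbb R^r$ at each treatment in $\mathcal R$, while leaving all other treatments alone. In M1 and M2, a guaranteed improvement exists exactly when $H(\Phi_s(x))>H(x)$ for some $x\in\mathcal R$ and some $s$. It is then achieved by an edit that uses only $X$.

Gaussian laws turn out to be exceptional. Say that the *rank condition* holds at $x$ if
$$1,\quad \partial_{x_1}\log p_z,\ \dots,\ \partial_{x_m}\log p_z,\quad \partial_y\log p_z$$
are linearly independent functions of $(z,c,y)$. This does not require many instruments, since arbitrarily many functions of one variable can be linearly independent. Let $B(x)=\partial_s\Phi_s(x)|_{s=0}\in\mathbb R^{m\times r}$ collect the directions of intervention. In M1 and M2, let $\theta(x)=B(x)^\top\nabla H(x)$ be their marginal effects.

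**Theorem 4.4 (Generic Identification).** *Suppose Assumptions 2.1 and 2.2 hold.*

1. *If the rank condition holds on a dense set, then $\mathcal L=\emptyset$. Wherever it holds, $B(x)$ and $\theta(x)$ are the unique slopes in the exact linear regression*
$$-\nabla_z\log p_z=B(x)^\top\nabla_x\log p_z+\theta(x)\,\partial_y\log p_z+\operatorname{div}B(x). \tag{5}$$
2. *Suppose the marginal density of $W$ also satisfies the conditions imposed on $q$. There is a density $q^*$ such that, for all but countably many $\lambda\in[0,1]$, the latent density $(1-\lambda)q+\lambda q^*$ satisfies the rank condition on a dense set, whatever $f$ and $H$ are. In M1 and M2, this perturbation leaves the law of $(U,V,C)$ unchanged.*

Thus in the model of [1], an arbitrarily small change in the outcome noise alone restores identification in every dimension.

When loops remain, a guarantee requires a further assumption. It suffices to exclude selection on gains within the level sets of the signature.

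**Proposition 4.5.** *Suppose Assumptions 2.1 and 2.2 hold and, almost surely,*
$$\mathbb E[Y^{(x)}\mid W]=g_1(x,Z,C,\sigma(X))+g_2(W)\quad\text{for all }x.$$
*Then for every fit, $\tilde\Phi_s$ has the same effect as $\Phi_s$, provided the expectations involved exist.*

The independence assumptions in the improvement theorem of [1] are a special case. There the mean response depends on $W$ only through $U=D-Z$, and $\sigma(X)$ determines $D$ (see the proof of Lemma C.1).

**Consequences for Auto-Encoder Training.** Fits are the smooth invertible encoders at which an independence penalty for (3) vanishes, subject in M1 to the additional constraints. This suggests two changes to the loss of [1]. The covariates and the outcome residual should enter the penalty jointly with the latent residuals. Outside M1, the penalties that force the learned $D$ and $V$ to be independent should be removed.

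Our results concern the population law. They give no sampling rates, and (5) can be poorly conditioned when $n$ is large and the covariates are uninformative.

## A Further Related Work

**Non-Separable IV Models.** Imbens and Newey [7] obtain a control function from monotonicity of a scalar first stage. Gunsilius [8] treats multivariate first stages under a multivariate form of monotonicity. We instead use the fact that one shift map acts at every value of the instrument. Once that map is known, our evaluation of certified edits is a control-function argument. Selection on gains is the essential heterogeneity of [9], and our worst-case criterion follows Manski [10].

**Measure-Preserving Ambiguities.** Radius-dependent rotations of Gaussian latents go back to Hyvärinen and Pajunen [11]. Canceling Jacobians through likelihood ratios is standard in non-linear ICA [12]. Xi and Bloem-Reddy [13] describe indeterminacies of generative models by maps that preserve a family of latent laws. Our signature is the classical minimal sufficient statistic [14]. The cross-product field in Lemma C.5 is Nambu's [15], and [6] uses it for Gaussian marginals.

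## B Proof of Gaussian Identification

Write $q_v(u,c,y)=q(u,v,c,y)$ and $o(x)=(e_D(x),\,0,\,\beta(x)-H(x))$. For any latent law, (2) and (4) give
$$\pi_\omega(x)=q_{e_V(x)}\big(o(x)+(-z,c,y)\big)\,|\det\nabla e(x)|. \tag{6}$$

*Proof of Theorem 3.1.* Given $V=v$, the vector $(U,C,\eta_0)$ is normal with a fixed covariance $\Sigma\succ0$ and mean $Mv$ plus a constant. Denote the row blocks of $M$ by $M_U,M_C,M_\eta$. By (6), up to a term that does not depend on $x=f(d,v)$,
$$\ell_\omega(x)=-(-z,c,y)^\top\Sigma^{-1}T(x),\qquad T(x)=\big(d-M_Uv,\ -M_Cv,\ \beta(x)-H(x)-M_\eta v\big).$$
So $\sigma$ and $T$ have the same level sets, and $K=\ker\nabla T$. The last entry of $T$ depends on the class.

- In M3 it is absent.
- In M2, $\beta(x)-H(x)=\mathbb E[\eta_0\mid U=d,V=v]$, so it is an affine function of the first entry.
- In M1, $M_U=0$ and it equals $-h(d)-M_\eta v$.

In each case $\Omega=\mathbb R^m$, and the leaves are images under $f$ of affine spaces of dimension $n-\operatorname{rank}\Gamma$. If this dimension is at most one, then $\mathcal L=\emptyset$ and Theorem 4.1 applies. Otherwise $\mathcal L=\mathbb R^m$, so $G=\{X'=X\}$ and Theorem 4.2 applies. ∎

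## C Proof of General Identification

We first describe the leaves locally. Let $x\in\Omega$ and $j=\dim K(x)$. Choose $m-j$ functions $\ell_\omega$ with independent gradients at $x$, and denote the vector of them by $b$. Complete $b$ to coordinates $(a,b)$ on a box around $x$ on which $\dim K=j$. On this box, $K$ is spanned by $\partial_{a_1},\dots,\partial_{a_j}$, so every $\ell_\omega$ depends on $b$ alone. The level sets of $\sigma$ in the box are therefore exactly the slices $\{b=\text{const}\}$. Hence leaves are embedded manifolds tangent to $K$.

Let $\mathcal G$ be the group of diffeomorphisms $S$ of $\mathbb R^m$ that satisfy
$$\pi_\omega(S(x))\,|\det\nabla S(x)|=\pi_\omega(x)\quad\text{for all }\omega,x.$$
Every $S\in\mathcal G$ satisfies $\sigma\circ S=\sigma$. It therefore preserves $\dim K$ and $\Omega$. It also preserves the law of $(X,C)$ under each $Q_z$. The next two lemmas relate this group to the ambiguity in the model.

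**Lemma C.1.** *For every fit and every $s$, the map $S_s=\Phi_{-s}\circ\tilde\Phi_s$ belongs to $\mathcal G$. In M1 and M2, if $S_s(x)=x$, then $\tilde H(\Phi_s(x))-\tilde H(x)=H(\Phi_s(x))-H(x)$.*

*Proof.* The conditional density of the vector in (3) given $Z=z$ is jointly continuous. By independence it is a single function $\tilde q$ for all $z\in\mathcal Z$. So (2) holds for $z\in\mathcal Z$ with $(\tilde q,\tilde e,\tilde H)$ in place of $(q,e,H)$. If $\mathcal Z\neq\mathbb R^r$, the left side is analytic in $z$ for every $(x,c,y)$. Then $\tilde q$ is analytic in $u$ everywhere, and the identity extends to all $z\in\mathbb R^r$.

Define
$$\Psi_s(x,c,y)=\big(\Phi_s(x),\ c,\ y+H(\Phi_s(x))-H(x)\big),$$
and define $\tilde\Psi_s$ from the fit in the same way. Both maps send $Q_z$ to $Q_{z+s}$. Hence $\Psi_{-s}\circ\tilde\Psi_s$ preserves every $Q_z$. This proves the lemma in M3.

In M1 and M2, the composite map is $(x,c,y)\mapsto(S_s(x),c,y+\kappa(x))$, where
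$$\kappa(x)=\tilde H(\tilde\Phi_s(x))-\tilde H(x)-H(\tilde\Phi_s(x))+H(S_s(x)).$$
Both claims follow once we show that $\kappa=\beta\circ S_s-\beta$. By continuity, it suffices to show this almost everywhere.

In M2, the pairs $(S_s(X),Y+\kappa(X))$ and $(X,Y)$ have the same law under $Q_0$. Comparing conditional means gives $\beta(S_s(x))=\beta(x)+\kappa(x)$.

In M1, integrate (2) over $(c,y)$ and normalize the result as a density in $z\in\mathbb R^r$. Since $U\perp\!\!\!\perp V$, for almost every $x$ we obtain the law of $e_D(x)-U$. The same calculation for the fit gives the law of $\tilde e_D(x)-\tilde U$, where $\tilde U=\tilde e_D(X)-Z$. No probability law is invariant under a nonzero translation, so $\tilde e_D-e_D$ is constant.

It follows that $e_D\circ S_s=e_D$ and that $\kappa$ is a function of $e_D(x)$ alone. Under $Q_0$, the pairs $(D,Y+\kappa)$ and $(D,Y)$ then have the same law. Conditioning on $D$ gives $\kappa=0$. ∎

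**Lemma C.2.** *Let $S\in\mathcal G$. Keep $(Z,W,\epsilon)$, and use the encoder $\tilde e=e\circ S$. The following outcome equations give compatible models, whose shifts are $S^{-1}\circ\Phi_s\circ S$.*

*In M1 and M2, for any $\Lambda\in\mathbb R$, take*
$$\tilde H=\beta+(H-\beta)\circ S,\qquad \tilde\eta(v,W,\epsilon)=\eta_0-\Lambda\,\rho(v-V),\qquad \rho(v)=\frac{|v|^2}{1+|v|^2}.$$

*In M3, for any $\Lambda\ge0$, write $z'=\tilde e_D(x)-u$ and take*
$$\tilde g(x,(u,v,c),\epsilon)=g\big(x,(e_D(x)-z',e_V(x),c),\epsilon\big)\,\exp\!\big(-\Lambda|\tilde e_V(x)-v|^2-\Lambda\operatorname{dist}(z',\mathcal Z)^2\big).$$

*Proof.* The new treatment is $\tilde X=S^{-1}(X)$. The latent density is unchanged, and the regularity assumptions are inherited. In M1, $\tilde H=h\circ\tilde e_D$, as required.

In M1 and M2, the new outcome satisfies $\tilde Y-\beta(\tilde X)=Y-\beta(X)$. Since $S^{-1}\in\mathcal G$, replacing $X$ by $\tilde X$ preserves its joint law with $(Z,C,Y-\beta(X))$. Thus the observed law is unchanged.

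In M3, at $x=\tilde X$ we have $z'=Z$, and the exponential factor equals one. So $\tilde Y$ is the same function of $(\tilde X,Z,C,\epsilon)$ that $Y$ is of $(X,Z,C,\epsilon)$. These two vectors have the same law. ∎

**Lemma C.3.** *Let $(T_\tau)_{\tau\in[0,1]}$ be a jointly continuous path in $\mathcal G$ with $T_0=\mathrm{id}$. Then $T_1$ maps each leaf into itself and fixes every point of $\mathcal R$.*

*Proof.* For $x\in\Omega$, the path $\tau\mapsto T_\tau(x)$ stays in $\Omega$ and in one level set of $\sigma$. It therefore stays in the leaf of $x$. In particular, leaves that are points are fixed.

Suppose the leaf of $x$ is an open arc, and identify it with $\mathbb R$. Each $T_\tau$ is injective on the arc and the path starts at the identity, so $T_1$ is increasing there. If $T_1(x)>x$, then $T_1^i(x)\ge T_1(x)$ for all $i\ge1$. The case $T_1(x)<x$ is symmetric. Since the arc is embedded, in either case the iterates avoid a neighborhood of $x$ in $\mathbb R^m$.

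However, $T_1$ preserves the law of $X$ under $Q_0$, which is a probability measure equivalent to Lebesgue measure. By the Poincaré recurrence theorem, almost every point returns to each of its neighborhoods. So $T_1$ fixes almost every point whose leaf is an arc.

Every point of $\Omega\cap\mathcal R$ lies on a leaf of one of these two types. This set is open and dense in $\mathcal R$, so continuity completes the proof. ∎

Call a smooth compactly supported vector field $w$ *silent* if $w(x)\in K(x)$ for all $x$ and $\operatorname{div}(\pi_0w)=0$. For such a field,
$$\operatorname{div}(\pi_\omega w)=e^{\ell_\omega}\big(\operatorname{div}(\pi_0w)+\pi_0\,w\cdot\nabla\ell_\omega\big)=0,$$
so its flow lies in $\mathcal G$. Silent fields form a vector space. This space is closed under multiplication by any smooth function of an $\ell_\omega$.

*Proof of Theorem 4.1.* For part 1, apply Lemma C.3 to the path $T_\tau=S_{\tau s}$ from Lemma C.1. The claim about $\tilde H$ is then the second assertion of Lemma C.1.

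For part 2, let $x'=\Phi_s(x)$. In any compatible model, $\tilde\Phi_s(x)=S_{-s}^{-1}(x')$. Lemma C.3, applied to $T_\tau=S_{-\tau s}^{-1}$, places this point in the leaf of $x'$.

Conversely, Lemma C.4 below gives $\omega$ with $\ell_\omega(x)\ne\ell_\omega(x')$. Choose a smooth $\chi$ that equals $0$ at the first value and $1$ at the second. The fields $\chi(\ell_\omega)w$, with $w$ silent, all vanish at $x$. By Lemma C.5, they span the tangent space at every point of the leaf of $x'$.

The group generated by their flows therefore fixes $x$ and has open orbits in that leaf. Since the leaf is connected, the group acts transitively on it. For $S$ in this group, Lemma C.2 gives a compatible model with $\tilde\Phi_s(x)=S^{-1}(x')$. Every point of the leaf is thus attained.

The equivalence follows from parts 1 and 2. If $\mathcal L=\emptyset$, then $\tilde e\circ f$ is a diffeomorphism that commutes with translations of $d$. It therefore has the form $(d,v)\mapsto(d+\gamma(v),\varphi(v))$. ∎

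### C.1 Proof of the Sharp Values

*Proof of Theorem 4.2.* The law of $(X,X',Z,C)$ is the same in all compatible models.

*Part 1.* On $G$ the edit leaves $e_V$ unchanged, so $Y^{(X')}-Y=H(X')-H(X)$. By Theorem 4.1, this function of $(X,X')$ is common to all compatible models. This settles the case $\mathbb P(G)=1$.

If $\mathbb P(G)<1$, apply Lemma C.6 with $\delta<\mathbb P(G^c)$, and use the resulting $S$ in Lemma C.2. The effect in that model is
$$\mathbb E[\tilde H(X')-\tilde H(X)]-\Lambda\,\mathbb E\big[\rho\big(e_V(S(X'))-e_V(S(X))\big)\big].$$
The first expectation is finite, because $\tilde H-H$ is continuous with compact support. It does not depend on $\Lambda$. The second expectation is strictly positive. Varying $\Lambda$ gives every real number.

*Part 2.* In any compatible model,
$$\mu(x,z,c)=\bar g\big(x,(e_D(x)-z,e_V(x),c)\big)\qquad\text{for }z\in\overline{\mathcal Z}.$$
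On $G$ we have $W=(e_D(X')-Z-s,\ e_V(X'),\ C)$. Hence $\bar g(X',W)=\mu(X',Z+s,C)$ on $G\cap\{Z+s\in\overline{\mathcal Z}\}$. Since $\mathbb E[Y^{(X')}]=\mathbb E[\bar g(X',W)]$ and $\bar g\ge0$, the stated expression is a lower bound.

For sharpness, take $S$ from Lemma C.6 and use the model of Lemma C.2. On $G$, Theorem 4.1 gives $\tilde e_V(X')=\tilde e_V(X)$ and $z'=Z+s$. As $\Lambda\to\infty$, the contribution of $G$ to $\mathbb E[Y^{(X')}]$ therefore converges to the stated expression. Outside $G$, the exponential factor tends to zero except on an event of probability at most $\delta$. By dominated convergence, the infimum exceeds the lower bound by at most $\delta$. Since $\delta$ is arbitrary, the two are equal. ∎

*Proof of Proposition 4.5.* By Lemma C.1, $\tilde\Phi_s=\Phi_s\circ S_s$ with $S_s\in\mathcal G$. Thus $\sigma(X)=\sigma(S_s(X))$, and $(S_s(X),Z,C)$ has the law of $(X,Z,C)$. Consequently,
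$$\mathbb E\big[g_1(\tilde\Phi_s(X),Z,C,\sigma(X))\big]=\mathbb E\big[g_1(\Phi_s(X),Z,C,\sigma(X))\big].$$
The term $g_2(W)$ does not depend on the edit. ∎

### C.2 Proof of Generic Identification

*Proof of Theorem 4.4. Part 1.* If $\zeta\in K(x)$, then
$$\zeta\cdot\nabla_x\log p_z+(\zeta\cdot\nabla\beta(x))\,\partial_y\log p_z$$
is constant in $(z,c,y)$. So the rank condition implies $K(x)=\{0\}$. If it holds on a dense set, then $K=\{0\}$ throughout $\Omega$, and all leaves are points.

Since $\Psi_s$ sends $Q_z$ to $Q_{z+s}$, we have
$$p_{z+s}(\Psi_s(x,c,y))\,|\det\nabla\Phi_s(x)|=p_z(x,c,y).$$
Taking logarithms and differentiating at $s=0$ gives (5). The rank condition makes its coefficients unique.

*Part 2.* By (2) and the chain rule, the rank condition holds at $x$ if and only if $q$ and its first partial derivatives in $u$, $v$ and $y$ are linearly independent functions of $(u,c,y)$ at $v=e_V(x)$. We construct $q^*$ with this property at every $v$. Let $\phi$ denote a standard normal density of any dimension, and set
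$$\psi(v,y)=1+\frac1{2n}\sum_{j=1}^n\tanh(v_j)\sin(jy)\in\big(\tfrac12,\tfrac32\big).$$
Note that $\int\phi(y)\psi(v,y)\,dy=1$.

In M1 and M2, let $q^*=q_W(u,v,c)\,\phi(y)\,\psi(v,y)$, where $q_W$ is the density of $W$. A linear relation with coefficients $(a_0,a,b,\kappa)$ reads
$$\big(a_0+a\cdot\nabla_u\log q_W+b\cdot\nabla_v\log q_W\big)\psi+b\cdot\nabla_v\psi+\kappa(\partial_y\psi-y\psi)=0.$$
Only $y\psi$ is unbounded in $y$, so $\kappa=0$. Setting $y=0$ shows that the first bracket vanishes. Then $\sum_jb_j\operatorname{sech}^2(v_j)\sin(jy)=0$ for all $y$, so $b=0$. Finally, $a\cdot\nabla_u\log q_W=-a_0$. If $a\neq0$, this makes $q_W(\cdot,v,\cdot)$ exponential along a direction, which contradicts integrability. Hence $a=0$ and $a_0=0$.

In M3, let $q^*=\phi(u)\phi(v)\phi(c)\,\psi(v,u_1)$. A linear relation reads
$$(a_0-a\cdot u-b\cdot v)\psi+a_1\partial_{u_1}\psi+b\cdot\nabla_v\psi=0.$$
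Boundedness in $u$ gives $a=0$. Setting $u_1=0$ gives $a_0=b\cdot v$. As before $b=0$, and so $a_0=0$.

In all three classes, the mixtures $(1-\lambda)q+\lambda q^*$ satisfy our assumptions. Fix $v\in\mathbb Q^n$. Choose as many evaluation points as there are functions, in such a way that the evaluation matrix for $q^*$ is nonsingular. The corresponding determinant for the mixture is a polynomial in $\lambda$ that is nonzero at $\lambda=1$. It has finitely many roots. Outside the union of these root sets over $v\in\mathbb Q^n$, the rank condition holds on the dense set $f(\mathbb R^r\times\mathbb Q^n)$. ∎

### C.3 Auxiliary Lemmas

**Lemma C.4.** *For every $x$ and every $s\ne0$, we have $\sigma(\Phi_s(x))\ne\sigma(x)$. Moreover, $\nabla e_V(x)$ is injective on $K(x)$.*

*Proof.* Let $v=e_V(x)$. The relation $q_v(\cdot+b)=c_1q_v$ is impossible for a vector $b\ne0$ and a constant $c_1$. Indeed, integrating gives $c_1=1$, and a positive periodic function is not integrable.

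By (6), equality of the two signatures would give this relation with $b=o(\Phi_s(x))-o(x)$. The first block of this vector is $s\neq0$.

Now suppose $0\ne\zeta\in K(x)$ and $\nabla e_V(x)\zeta=0$. Then $b=\nabla o(x)\zeta$ is nonzero, because $\nabla e(x)$ is invertible. By (6), $b\cdot\nabla\log q_v$ is constant. Integrating along $b$ gives the same impossible relation. ∎

**Lemma C.5.** *The set $\mathcal L$ is open. At every $x\in\mathcal L$, the values of the silent fields span $K(x)$.*

*Proof.* Suppose first that $\dim K(x)\ge2$. Use the box coordinates $(a,b)$ above. The box lies in $\mathcal L$. Let $\varrho$ be the density of $\pi_0\,dx$ in these coordinates. For $i\ne j$ and any smooth $\chi$ with compact support in the box, the field
$$w=\varrho^{-1}\big((\partial_{a_j}\chi)\,\partial_{a_i}-(\partial_{a_i}\chi)\,\partial_{a_j}\big)$$
is silent. These fields span $K(x)$.

Suppose next that the leaf of $x$ is a circle $O$. Let $F$ consist of $m-1$ functions $\ell_\omega$ with independent gradients at $x$. In every box, $F$ depends only on $b$, so its rank is locally constant along $O$. Its rank is therefore $m-1$ on all of $O$.

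Let $N$ be the open subset of $\Omega$ on which $\dim K=1$ and $\nabla F$ has rank $m-1$. On $N$ we have $\ker\nabla F=K$. The circle $O$ is a compact component of the embedded curve $N\cap\{F=F(x)\}$. Choose an open set $N'\supset O$ whose closure is compact in $N$ and meets this curve only in $O$. Then $|F-F(x)|\ge\delta$ on $\partial N'$ for some $\delta>0$. Level curves in $N'$ with $|F-F(x)|<\delta$ are compact, so nearby leaves are also circles.

Define $\nu$ by $\nu\cdot\zeta=\det(\nabla F_1,\dots,\nabla F_{m-1},\zeta)$. It spans $K$ on $N$. It is divergence-free, because the form $dF_1\wedge\dots\wedge dF_{m-1}$ is closed. Let $\chi$ be smooth and supported in the ball of radius $\delta/2$, with $\chi(0)=1$. Set
$$w=\chi(F-F(x))\,\nu/\pi_0\ \text{ on }N',\qquad w=0\ \text{ elsewhere}.$$
This field is smooth, since it vanishes near $\partial N'$. It is silent, and $w(x)\ne0$. ∎

**Lemma C.6.** *Suppose $\mathbb P(X\in\mathcal R\cup\mathcal L)=1$. For every edit and every $\delta>0$, there is $S\in\mathcal G$, equal to the identity outside a compact set, such that*
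$$\mathbb P\big(G^c,\ e_V(S(X))=e_V(S(X'))\big)\le\delta.$$

*Proof.* Let $\mathcal P$ be the set of pairs $(x,x')$ with $x\in\mathcal L$, $x'\ne x$ and $e_V(x')=e_V(x)$. Almost surely on $G^c$, either $e_V(X')\ne e_V(X)$ or $(X,X')\in\mathcal P$. For a silent field $w$, put
$$\Delta_w(x,x')=\nabla e_V(x)w(x)-\nabla e_V(x')w(x').$$

Fix a pair in $\mathcal P$. Lemma C.5 gives a silent field with $w(x)\ne0$. By Lemma C.4, the two points have different signatures. Multiplying $w$ by a function of a suitable $\ell_\omega$, we may therefore assume also that $w(x')=0$. The second assertion of Lemma C.4 then gives $\Delta_w(x,x')\ne0$.

The sets $\{\Delta_w\ne0\}$ are open. By the Lindelöf property, countably many of them cover $\mathcal P$, say those of $w_1,w_2,\dots$. Choose $J$ so that the part of $\mathcal P$ not covered by the first $J$ sets has probability at most $\delta/2$.

For a covered pair, the vectors $a\in\mathbb R^J$ with $\sum_ja_j\Delta_{w_j}(x,x')=0$ form a proper subspace. By Fubini's theorem, there is a single field $w=\sum_ja_jw_j$ with $\Delta_w\ne0$ at almost every covered pair.

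Let $T_\tau$ be the flow of $w$, and consider
$$e_V(T_\tau(X))-e_V(T_\tau(X')).$$
On $G^c$, except with probability $\delta/2$, this function of $\tau$ has either a nonzero value or a nonzero derivative at $\tau=0$. In both cases it is nonzero for all sufficiently small $\tau>0$. By dominated convergence, $S=T_\tau$ has the required property for small $\tau>0$. ∎
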